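\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{Simultaneous metastability of the proximal point algorithm\\ with multi-parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dinis and Pinto computed a rate of metastability for the multi-parameter proximal point algorithm of Yao and Noor. Their rate is the same for all anchors in a ball, but the interval of stability moves with the anchor. Under the same hypotheses, and uniformly over operators with a zero in a fixed ball, we determine how often the counterfunction must be iterated to bound one interval that serves all anchors in a subset $K$ of the unit ball. In an infinite-dimensional Hilbert space the answer at accuracy $\eps$ is $\eps^{-2}$ times the covering number of $K$, up to absolute constants in the bound and in the covering radius. In $\R^d$, $d\geq2$, it has order $\eps^{-(d+1)}$ for the unit ball. For an arbitrary compact $K$ in that ball we find it up to a factor $\log(1/\eps)$: its exponent is $2$ plus the box dimension of a generic hyperplane projection of $K$. The lower bounds already hold for gradients of convex functions. For the error-free iteration without anchor, started anywhere in the unit ball of $\R^d$, the order drops to $\eps^{-(d+1)/2}$.
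\end{abstract}

\section{Introduction}

Minimizers, saddle points and solutions of variational inequalities can all be described as zeros of a maximal monotone operator $T$ on a Hilbert space $H$. The proximal point algorithm \cite{Roc} looks for such a zero by iterating the resolvents $\J_t=(I+tT)^{-1}$. It converges weakly, as does its relaxed form \cite{EB}, but it need not converge strongly \cite{Gul}. Strong convergence is recovered by pulling the iterates towards an \emph{anchor} $u$, as in Halpern's iteration \cite{Hal}. Yao and Noor \cite{YN} combined relaxation and anchoring in the scheme
\begin{equation}\tag{$\mathsf{mPPA}$}\label{mPPA}
z_{n+1}=\lambda_nu+\gamma_nz_n+\delta_n\J_{c_n}(z_n)+e_n,
\end{equation}
with $c_n>0$, errors $e_n\in H$, and weights $\lambda_n,\gamma_n,\delta_n\in(0,1)$ of sum $1$. We write $z_n(u)$ to display the anchor. Under their hypotheses $z_n(u)$ converges strongly to $P_Su$, the projection of $u$ onto the zero set $S$ of $T$.

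Computable rates of convergence are in general unavailable for iterations of this kind \cite{Neu}. Dinis and Pinto \cite{DP} obtained instead a rate of metastability. Given $\eps>0$ and a \emph{counterfunction} $f:\N\to\N$, they compute a bound on some $n$ such that the iterates with indices in $[n,n+f(n)]$ are within $\eps$ of each other. They emphasize in \cite[Section~5]{DP} that the bound is uniform: it sees the operator and the anchor only through bounds on a few norms and distances.

We ask how far this uniformity can be pushed. In \cite{DP} the bound on $n$ is common to all anchors, but $n$ itself is not. For a set $K$ of anchors, consider the stronger statement
\begin{equation}\tag{$\star$}\label{star}
\exists n\leq\phi\ \,\forall u\in K\ \,\forall i,j\in[n,n+f(n)]\ \left(\norm{z_i(u)-z_j(u)}\leq\eps\right).
\end{equation}
This is the metastable form of the assertion that the maps $z_n(\cdot)$ converge to the map $P_S$ uniformly on $K$. It is the relevant form when the algorithm serves as a projection routine with one stopping time for all inputs.

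We measure a bound $\phi$ by the number of times it iterates $f$, and call the least possible number the \emph{depth} $D(K,\eps)$ (Definition~\ref{def:depth}). We assume the quantitative hypotheses of \cite{DP}, take $K$ in the unit ball, and ask for a bound valid for all operators with a zero of norm at most $5$. For $\dim H\geq2$ and small $\eps$ we prove the following.
\begin{enumerate}[$(i)$]
\item If $H$ is infinite-dimensional, or $K$ lies in a hyperplane, then
\[
\frac{\mathcal N(K,30\eps)}{16\,\eps^2}\leq D(K,\eps)\leq\frac{2304\,\mathcal N(K,\eps/8)}{\eps^2},
\]
where $\mathcal N$ is the covering number. If $K$ is not totally bounded, there may be no $n$ at all as in \eqref{star} (Theorem~\ref{thm:hilbert}).
\item For the unit ball of $\R^d$ the depth has order $\eps^{-(d+1)}$, one power less than $(i)$ would suggest. For any compact $K$ in that ball, $\eps^2D(K,\eps)$ agrees with a capacity of $K$ up to a factor $\log(1/\eps)$. Consequently the exponent of the depth is $2$ plus the box dimension of almost every hyperplane projection of $K$ (Theorem~\ref{thm:Rd} and Corollary~\ref{cor:dim}).
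\item The lower bounds do not require exotic counterfunctions. For a standard choice of parameters in $\R^d$, $\eps=1/k$ and $f(n)=2^{n+k}$, the best $\phi$ is an exponential tower. Its height has order $k^2$ for one anchor and $k^{d+1}$ for the ball (Theorem~\ref{thm:tower}).
\item If anchor and errors are dropped, and the starting point ranges over the unit ball of $\R^d$, the depth has order $\eps^{-(d+1)/2}$ (Theorem~\ref{thm:KM}). In this sense anchoring squares the depth.
\end{enumerate}

Rates of metastability for anchored iterations go back to Kohlenbach \cite{Koh}, whose bounds use about $\eps^{-4}$ iterations for Halpern's scheme and about $\eps^{-2}$ for Browder's implicit one. Proximal variants are treated in \cite{DP2,LP,Pin,Sip}. The bound of \cite{DP} iterates, about $\eps^{-4}$ times, a function which is itself obtained by iterating $f$. The recent rate of Dumitru and Leu\c{s}tean \cite{DL}, for a three-term scheme with one nonexpansive map, uses about $\eps^{-4}$ iterations. For Fej\'er monotone iterations, Kohlenbach, Leu\c{s}tean and Nicolae \cite{KLN} iterate as often as a modulus of total boundedness dictates, which in $\R^d$ is about $\eps^{-d}$ times. These are upper bounds for one trajectory at a time. We know of no earlier study of \eqref{star}.

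Our method is to translate the problem, in both directions, into one about decreasing sequences of convex sets. Several ingredients are borrowed. Counting iterations of the counterfunction follows Kohlenbach and Safarik \cite{KS}. The upper bound develops the approximate projection argument of \cite{Koh,DP}. Nets on a surrounding sphere and families of disjoint caps come from the work of Dudley \cite{Dud} and Bronshtein \cite{Bro} on the entropy of convex sets. Hiding a convex set behind a small weight is a device from computable analysis (compare \cite{Neu}). The averaging over viewpoints is Kaufman's method \cite{Kau}, used with Falconer's capacities \cite{Fal}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:convex} contains the convex geometry and does not mention the algorithm. In Section~\ref{sec:quant} we transfer it to \eqref{mPPA} and prove the results above. Section~\ref{sec:final} discusses their scope.

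\section{Preliminaries}\label{sec:prelim}

Throughout, $H$ is a real Hilbert space with $\dim H\geq2$. We write $B(x,r)$ for closed balls, $B_r:=B(0,r)$, and $P_C$ for the projection onto a nonempty closed convex set $C$. The letter $K$ denotes a nonempty subset of $B_1$, and $0<\eps\leq1/4$. We let $\mathcal N(K,r)\leq\infty$ be the least number of closed balls of radius $r$, centred in $K$, that cover $K$. When $H=\R^d$, the constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ unless stated otherwise. A function $\N\to\N$ is \emph{monotone} if it is nondecreasing. We put $\tilde f(n):=n+f(n)$ and write $f^{(r)}$ for the $r$-th iterate of $f$.

We use standard facts from \cite{BC}. Resolvents are nonexpansive, and for $x\in H$, $s\in S$ and $t,t'>0$, firm nonexpansiveness and the resolvent identity give
\begin{align}
\norm{\J_tx-s}^2&\leq\norm{x-s}^2-\norm{\J_tx-x}^2,\label{firm}\\
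\norm{\J_tx-\J_{t'}x}&\leq\lvert1-t'/t\rvert\,\norm{\J_tx-x}.\label{resid}
\end{align}
The function $\dist(\cdot,C)^2$ is convex and Fr\'echet differentiable with gradient $2(I-P_C)$, and $I-P_C$ is monotone and nonexpansive.

\subsection{The setting of Dinis and Pinto}

We fix $z_0\in B_1$ and the sequences $(\lambda_n),(\gamma_n),(\delta_n),(c_n),(e_n)$. As in \cite{DP}, we are given positive integers $a,c$ and monotone functions $\ell,L,\Gamma,E,\mathcal C$ such that, for all $k,n\in\N$:
\begin{enumerate}[($Q_1$)]
\item $\lambda_n\leq1/(k+1)$ if $n\geq\ell(k)$;
\item $\sum_{i=1}^{L(k)}\lambda_i\geq k$;
\item $1/a\leq\gamma_n\leq1-1/a$;
\item $1/c\leq c_n\leq\mathcal C(n)$;
\item $\lvert c_{n+1}-c_n\rvert\leq1/(k+1)$ if $n\geq\Gamma(k)$;
\item $\sum_{i>E(k)}\norm{e_i}\leq1/(k+1)$.
\end{enumerate}

\begin{theorem}[{\cite[Theorem~3.3]{YN}}]\label{thm:YN}
If $T$ is maximal monotone, $S\neq\emptyset$ and $(Q_1)$--$(Q_6)$ hold, then $z_n(u)\to P_Su$ strongly for every $u\in H$.
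\end{theorem}

Put $\J:=\J_{1/c}$. By \eqref{resid} and $(Q_4)$,
\begin{equation}\label{compare}
\norm{\J x-x}\leq2\norm{\J_{c_n}x-x},\qquad\norm{\J_{c_n}x-x}\leq c\,\mathcal C(n)\norm{\J x-x}.
\end{equation}

Let $\mathcal M$ be the class of maximal monotone operators on $H$ with a zero in $B_5$. The radii $1$ and $5$ are a normalization, to which any bounded data can be brought by rescaling. Fix an integer $b\geq6+\sum_n\norm{e_n}$. If $s\in B_5$ is a zero of $T$ and $u\in B_1$, then $\norm{z_{n+1}-s}\leq6\lambda_n+(1-\lambda_n)\norm{z_n-s}+\norm{e_n}$. By induction,
\begin{equation}\label{bounded}
\norm{z_n(u)-s}\leq b\qquad(n\in\N).
\end{equation}

\begin{definition}\label{def:depth}
Given $T$, a number $n$ is a \emph{common witness} for $(K,\eps,f)$ if $\norm{z_i(u)-z_j(u)}\leq\eps$ for all $u\in K$ and all $i,j\in[n,n+f(n)]$. The \emph{depth} $D(K,\eps)$ is the least $r\in\N$ for which there is a monotone $G:\N\to\N$ with the following property: for every $T\in\mathcal M$ and every monotone $f$ there is a common witness
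\[
n\leq(G\circ\tilde f)^{(r)}(G(0)).
\]
If there is no such $r$, then $D(K,\eps):=\infty$.
\end{definition}

The function $G$ may depend on everything except $T$ and $f$. It is explicit in our upper bounds, while the lower bounds allow any $G$, computable or not. An arbitrary $f$ can be replaced by its least monotone majorant.

\section{Nested convex sets}\label{sec:convex}

Over a long stretch of time the algorithm behaves like the projection onto a convex set of approximate zeros, and this set shrinks as time goes on. We therefore need to know how often a shrinking convex set can change in a way that some anchor in $K$ notices. Subsection~\ref{sec:proj} gives an upper bound, and Subsections~\ref{sec:caps} and~\ref{sec:dir} give lower bounds.

\subsection{A projection argument for many anchors}\label{sec:proj}

For nonempty closed convex sets $C\supseteq C'$ define
\[
g_{C,C'}(x):=\dist(x,C')^2-\dist(x,C)^2\geq0.
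\]

\begin{lemma}\label{lem:gap}
The function $g=g_{C,C'}$ has the following properties.
\begin{enumerate}[$(i)$]
\item $\norm{P_Cx-P_{C'}x}^2\leq g(x)$ for all $x$.
\item $\sqrt g$ is nonexpansive.
\item If $H=\R^d$, the maximum of $g$ over a closed ball is attained on its boundary.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $P_{C'}x\in C$, we have $\langle x-P_Cx,P_{C'}x-P_Cx\rangle\leq0$, and $(i)$ follows by expanding $\norm{x-P_{C'}x}^2$. Next, $\nabla g=2(P_C-P_{C'})$, so $\norm{\nabla g}\leq2\sqrt g$ by $(i)$. Hence $\sqrt{g+\eta}$ has gradient of norm at most $1$ for every $\eta>0$, and letting $\eta\to0$ gives $(ii)$. If the maximum in $(iii)$ is attained at an interior point $x$, then $\nabla g(x)=0$. Thus $P_Cx=P_{C'}x$, so $g(x)=0$ and $g$ vanishes on the whole ball.
\end{proof}

Part $(iii)$ is the reason why one power of $\eps$ is saved in finite dimension.

\begin{lemma}\label{lem:pigeon}
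Let $F\subseteq B_R$ be finite, let $\eta>0$ and put $r:=\lfloor(R+5)^2\lvert F\rvert/\eta^2\rfloor$. For any closed convex sets $C_0\supseteq\dots\supseteq C_{r+1}$ that meet $B_5$ there is $i\leq r$ such that
\[
g_{C_i,C_{i+1}}\leq4\eta^2
\]
at all points within distance $\eta$ of $F$. If $H=\R^d$, the inequality also holds on every closed ball whose boundary consists of such points.
\end{lemma}

\begin{proof}
By telescoping,
\[
\sum_{i=0}^r\sum_{x\in F}g_{C_i,C_{i+1}}(x)\leq\sum_{x\in F}\dist(x,C_{r+1})^2\leq(R+5)^2\lvert F\rvert<(r+1)\eta^2.
\]
So $g_{C_i,C_{i+1}}\leq\eta^2$ on $F$ for some $i\leq r$. Now apply parts $(ii)$ and $(iii)$ of Lemma~\ref{lem:gap}.
\end{proof}

\subsection{Cutting caps}\label{sec:caps}

\begin{definition}
Let $U\subseteq H$ and $1\leq M\leq\infty$. An \emph{$\eps$-chain} for $U$, of length $M$ and with centre $v$, consists of $2M$ closed convex sets $C_1\supseteq C_2\supseteq\cdots$ with $v\in C_i\subseteq B(v,1)$, together with $M$ points $u_1,u_2,\ldots\in U$, not necessarily distinct, such that
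\[
\norm{P_{C_{2j-1}}u_j-P_{C_{2j}}u_j}>\eps\qquad\text{for every }j.
\]
\end{definition}

Let $\theta_v(x):=(x-v)/\norm{x-v}$ be the direction of $x$ seen from $v$. We build chains by peeling a ball in thin layers. In each layer, every anchor has a slightly tilted cap cut off in front of it.

\begin{lemma}\label{lem:caps}
Let $U$ be a nonempty finite or countable set of points at distance at least $2$ from $v$, whose directions from $v$ are pairwise at least $12\eps$ apart. Then $U$ has an $\eps$-chain with centre $v$ of length at least $\lvert U\rvert/(16\eps^2)$.
\end{lemma}

\begin{proof}
Translate so that $v=0$. Enumerate $U$ as $u_1,u_2,\ldots$, put $\theta_i:=\theta_0(u_i)$, and choose unit vectors $\tau_i\perp\theta_i$. Fix $r\in[1/2,1]$ and define
\[
q_i:=(r-2\eps^2)\theta_i+\eps\tau_i,\qquad W_i:=\{x:\langle u_i-q_i,x-q_i\rangle\leq0\}.
\]
Then $\norm{q_i}^2=r^2-\eps^2(4r-1-4\eps^2)\leq r^2$ and $\eps<\norm{q_i-r\theta_i}\leq2\eps$. We claim that
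\begin{equation}\label{cap}
x\in B_r\setminus W_i\quad\Longrightarrow\quad\norm{x-r\theta_i}<4\eps\ \text{ and }\ \norm x>r-8\eps^2.
\end{equation}
For such an $x$ put $t:=r-\langle x,\theta_i\rangle\geq0$. Then
\[
\langle x,\tau_i\rangle^2\leq\norm{x-r\theta_i}^2\leq2rt\leq2t.
\]
We have $u_i-q_i=\sigma\theta_i-\eps\tau_i$ with $\sigma\geq1$. Hence $x\notin W_i$ gives
\[
\sigma(t-2\eps^2)<\eps^2-\eps\langle x,\tau_i\rangle\leq\eps^2+\eps\sqrt{2t}\leq2\eps^2+t/2.
\]
It follows that $t-2\eps^2<2\eps^2+t/2$, that is, $t<8\eps^2$. This proves \eqref{cap}.

Let $V_0:=B_r$ and $V_i:=V_{i-1}\cap W_i$. For $l\neq i$ we have $\norm{r\theta_i-r\theta_l}\geq6\eps$, so by \eqref{cap} both $r\theta_i$ and $q_i$ lie in $W_l$. Thus $r\theta_i\in V_{i-1}$ and $q_i\in V_i$. Since $P_{B_r}u_i=r\theta_i$ and $P_{W_i}u_i=q_i$, we get
\[
P_{V_{i-1}}u_i=r\theta_i,\qquad P_{V_i}u_i=q_i.
\]
So $V_0,V_1,V_1,V_2,V_2,V_3,\ldots$ is an $\eps$-chain of length $\lvert U\rvert$. This settles the case of infinite $U$.

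By \eqref{cap}, every $V_i$ contains $B_{r-8\eps^2}$. For finite $U$ we may therefore concatenate the chains obtained for $r=1-8\eps^2l$, where $l=0,\dots,\lfloor1/(16\eps^2)\rfloor$.
\end{proof}

\subsection{Choosing the centre}\label{sec:dir}

It remains to find a point from which $K$ is seen in many directions. For compact $K\subseteq\R^d$ we use the capacity of \cite{Fal} with exponent $d-1$:
\[
I_\eps(\mu):=\iint\min\left\{1,\left(\frac{\eps}{\norm{x-y}}\right)^{d-1}\right\}d\mu(x)\,d\mu(y),\qquad\capa_\eps(K):=\sup_\mu\frac1{I_\eps(\mu)},
\]
where $\mu$ ranges over the Borel probability measures on $K$.

\begin{lemma}\label{lem:chains}
The following chains exist, with centres in $B_5$.
\begin{enumerate}[$(i)$]
\item Suppose that $\dim H=\infty$ or that $K$ lies in an affine hyperplane. For every positive integer $m\leq\mathcal N(K,30\eps)$, the set $K$ has an $\eps$-chain of length at least $m/(16\eps^2)$.
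\item If $K$ is not totally bounded, it has an infinite $\eps$-chain for some $\eps$.
\item If $H=\R^d$ and $K$ is compact, it has an $\eps$-chain of length $\gtrsim\eps^{-2}\capa_\eps(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x,y,v$ be distinct and let $\Lambda_{xy}$ be the line through $x$ and $y$. The distance between two unit vectors is at least the sine of their angle. Computing the area of the triangle $vxy$ in two ways, we obtain
\begin{equation}\label{area}
\norm{\theta_v(x)-\theta_v(y)}\geq\frac{\norm{x-y}\,\dist(v,\Lambda_{xy})}{\norm{x-v}\,\norm{y-v}}.
\end{equation}

$(i)$. Choose greedily a set $U$ of $m$ points of $K$ with mutual distances above $30\eps$. It lies in a closed affine hyperplane. Let $w$ be the point of this hyperplane nearest to the origin, let $e$ be a unit normal, and put $v:=w+2e\in B_3$. For distinct $x,y\in U$ we have $\dist(v,\Lambda_{xy})\geq2$, and every $x\in U$ satisfies $2\leq\norm{x-v}\leq\sqrt5$. By \eqref{area} the directions are at least $\frac25\cdot30\eps=12\eps$ apart, and Lemma~\ref{lem:caps} applies.

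$(ii)$. Take any $v$ of norm $3$. Since $K\subseteq v+[2,4]\cdot\theta_v(K)$, the set $\theta_v(K)$ is not totally bounded. It therefore has an infinite $12\eps$-separated subset for some $\eps$, and Lemma~\ref{lem:caps} applies.

$(iii)$. Choose $\mu$ with $I_\eps(\mu)\leq2/\capa_\eps(K)$. Let $v$ be uniformly distributed in $B(4e,1)$, where $e$ is a unit vector. Then $2\leq\norm{x-v}\leq6$ for $x\in K$. By \eqref{area}, for $x\neq y$ in $K$ the event $\norm{\theta_v(x)-\theta_v(y)}\leq24\eps$ forces $v$ into the tube of radius $864\eps/\norm{x-y}$ around $\Lambda_{xy}$. Its probability is thus $\lesssim\min\{1,(\eps/\norm{x-y})^{d-1}\}$. By Fubini's theorem there is a $v$ with
\[
(\mu\times\mu)\{(x,y):\norm{\theta_v(x)-\theta_v(y)}\leq24\eps\}\lesssim I_\eps(\mu).
\]
Take a maximal family $u_1,\dots,u_m\in K$ with directions at least $12\eps$ apart. Partition $K$ into Borel sets $K_1,\dots,K_m$ such that $\norm{\theta_v(x)-\theta_v(u_i)}<12\eps$ on $K_i$. Then
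\[
\frac1m\leq\sum_{i=1}^m\mu(K_i)^2\lesssim I_\eps(\mu).
\]
So $m\gtrsim\capa_\eps(K)$, and Lemma~\ref{lem:caps} applies once more.
\end{proof}

Lemma~\ref{lem:pigeon} leads to a different quantity, a Hausdorff content at scale $\eps$:
\[
\mathcal H_\eps(K):=\inf\sum_j(\rho_j/\eps)^{d-1},
\]
where the infimum is over all finite covers of $K$ by closed balls of radii $\rho_j\geq\eps$. A discrete version of Frostman's lemma (compare \cite{FO}) relates it to the capacity.

\begin{lemma}\label{lem:frostman}
For compact $K\subseteq B_1\subseteq\R^d$ we have $\mathcal H_\eps(K)\lesssim\capa_\eps(K)\log(1/\eps)$.
\end{lemma}

\begin{proof}
Consider the sets $X\subseteq K$ such that $\lvert X\cap B(x,\rho)\rvert\leq(\rho/\eps)^{d-1}$ for all $x\in\R^d$ and $\rho\geq\eps$. Singletons qualify, and any such set has at most $\eps^{1-d}$ points. Let $X$ be a maximal one.

Every $y\in K$ lies in a ball $B$ of some radius $\rho\geq\eps$ with $(\rho/\eps)^{d-1}\leq2\lvert X\cap B\rvert$. If $y\in X$, take $B(y,\eps)$. Otherwise maximality gives a ball $B\ni y$ with $\lvert X\cap B\rvert+1>(\rho/\eps)^{d-1}\geq1$, which suffices. These balls have bounded radii. By the Vitali covering lemma, some pairwise disjoint ones among them cover $K$ after enlargement by the factor $5$. There are finitely many, as each meets $X$. Hence $\mathcal H_\eps(K)\leq2\cdot5^{d-1}\lvert X\rvert$.

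Let $\mu$ be the uniform measure on $X$ and let $x\in X$. The ball $B(x,\eps)$ contributes $1/\lvert X\rvert$ to the inner integral in $I_\eps(\mu)$. Each annulus $2^j\eps<\norm{y-x}\leq2^{j+1}\eps$, $j\geq0$, contributes at most $2^{d-1}/\lvert X\rvert$, and only those with $2^j\eps<2$ meet $X$. So $I_\eps(\mu)\lesssim\log(1/\eps)/\lvert X\rvert$, and the lemma follows.
\end{proof}

\section{Quantitative analysis}\label{sec:quant}

We first show that Lemma~\ref{lem:pigeon} yields common witnesses (Subsection~\ref{sec:upper}) and that chains delay them (Subsection~\ref{sec:lower}). The main results follow in Subsections~\ref{sec:main} and~\ref{sec:appl}.

\subsection{Finding a common witness}\label{sec:upper}

In this subsection $T\in\mathcal M$ and $s\in B_5$ is a zero of $T$. In \cite{DP} asymptotic regularity is obtained in metastable form, through Suzuki's lemmas. We need a full rate, so that this step costs no iterations of $f$. A perturbation of the classical argument of Browder and Petryshyn \cite{BP} provides one.

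\begin{lemma}\label{lem:ar}
For $k\in\N$ put $w:=32ab^2(k+1)^2$, $q:=28b^2cw(k+1)$ and
\[
\alpha(k):=w+\max\{\ell(q),\Gamma(q),E(q)+1\}.
\]
Then $\norm{\J z_n(u)-z_n(u)}\leq1/(k+1)$ for all $u\in B_1$ and $n\geq\alpha(k)$.
\end{lemma}

\begin{proof}
Let $r_n:=\norm{\J_{c_n}z_n-z_n}$ and $y_n:=\gamma_nz_n+(1-\gamma_n)\J_{c_n}z_n$. By \eqref{bounded},
\[
\norm{z_{n+1}-y_n}=\norm{\lambda_n(u-\J_{c_n}z_n)+e_n}\leq\omega_n:=2b\lambda_n+\norm{e_n}.
\]
Put $\kappa_n:=2b\omega_n+bc\lvert c_{n+1}-c_n\rvert$. Convexity, \eqref{firm} and $(Q_3)$ give $\norm{y_n-s}^2\leq\norm{z_n-s}^2-r_n^2/a$. Since $y_n$ and $z_{n+1}$ lie in $B(s,b)$,
\begin{equation}\label{ar1}
\norm{z_{n+1}-s}^2\leq\norm{z_n-s}^2-r_n^2/a+\kappa_n.
\end{equation}
By \eqref{firm} and \eqref{resid}, $\norm{\J_{c_n}z_{n+1}-\J_{c_{n+1}}z_{n+1}}\leq bc\lvert c_{n+1}-c_n\rvert$. Therefore
\begin{equation}\label{ar2}
\begin{split}
r_{n+1}&\leq\norm{z_{n+1}-\J_{c_n}z_n}+\norm{z_{n+1}-z_n}+bc\lvert c_{n+1}-c_n\rvert\\
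&\leq\gamma_nr_n+(1-\gamma_n)r_n+2\omega_n+bc\lvert c_{n+1}-c_n\rvert\leq r_n+\kappa_n.
\end{split}
\end{equation}
Let $n\geq\alpha(k)$. For $i\geq n-w$ we have $\kappa_i\leq7b^2c/(q+1)$, so $\sum_{i=n-w}^{n-1}\kappa_i\leq\frac1{4(k+1)}$. Summing \eqref{ar1} over this range, we find an $i$ in it with $r_i^2\leq2ab^2/w$, that is, $r_i\leq\frac1{4(k+1)}$. Then $r_n\leq\frac1{2(k+1)}$ by \eqref{ar2}, and \eqref{compare} finishes the proof.
\end{proof}

Let $Z_k$ be the closed convex hull of $\{x\in B(s,b):\norm{\J x-x}\leq1/(k+1)\}$. These sets decrease with $k$, contain $s$, and do not depend on the anchor. By Lemma~\ref{lem:ar},
\begin{equation}\label{enter}
z_n(u)\in Z_k\qquad\text{for all }u\in B_1\text{ and }n\geq\alpha(k).
\end{equation}
Define $h:=\lceil20/\eps\rceil$ and $\beta(m):=5b\,(h\,c\,m\,\mathcal C(m))^2$.

\begin{lemma}\label{lem:hull}
Every $p\in Z_{\beta(m)}$ satisfies $\sum_{i<m}\norm{\J_{c_i}p-p}\leq1/h$.
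\end{lemma}

\begin{proof}
Let $p=\sum_jt_jx_j$ be a convex combination of points of $B(s,b)$ with $\norm{\J x_j-x_j}\leq\eta\leq1$. Since $\norm{\J p-x_j}\leq\norm{p-x_j}+\eta$, the usual variance identity gives
\[
\norm{\J p-p}^2=\sum_jt_j\left(\norm{\J p-x_j}^2-\norm{p-x_j}^2\right)\leq4b\eta+\eta^2\leq5b\eta.
\]
By continuity, $\norm{\J p-p}^2\leq5b/(k+1)$ on $Z_k$. For $k=\beta(m)$ this gives $c\,m\,\mathcal C(m)\norm{\J p-p}\leq1/h$, and we conclude by \eqref{compare}.
\end{proof}

The next lemma takes the place of the quantitative form of Xu's lemma used in \cite{DP}. Its hypothesis compares squared distances rather than bounding an inner product, and this is what keeps the exponent at $2$.

\begin{lemma}\label{lem:track}
Let $p\in H$, $\rho>0$ and $m\leq n$. Suppose that $\norm{u-p}^2\leq\norm{u-z_i}^2+\rho^2$ for $m<i\leq n$, where $z_i=z_i(u)$. Then
\[
\norm{z_n-p}\leq\rho+\norm{z_m-p}\exp\Big(-\frac12\sum_{i=m}^{n-1}\lambda_i\Big)+2\sum_{i=m}^{n-1}\left(\norm{\J_{c_i}p-p}+\norm{e_i}\right).
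\]
\end{lemma}

\begin{proof}
Put $\xi_i:=\norm{z_i-p}$ and $\eta_i:=\norm{\J_{c_i}p-p}+\norm{e_i}$, and let $m\leq i<n$. By \eqref{mPPA}, $z_{i+1}-p$ is the sum of $\lambda_i(u-p)$ and a vector of norm at most $(1-\lambda_i)\xi_i+\eta_i$. The hypothesis says that $2\langle u-p,z_{i+1}-p\rangle\leq\rho^2+\xi_{i+1}^2$. Taking the inner product with $z_{i+1}-p$, we get
\[
\xi_{i+1}^2\leq\frac{\lambda_i}2\left(\rho^2+\xi_{i+1}^2\right)+\big((1-\lambda_i)\xi_i+\eta_i\big)\xi_{i+1}.
\]
If $\xi_{i+1}>\rho$, we divide by $\xi_{i+1}$ and use $\rho^2/\xi_{i+1}\leq\rho$ to obtain
\[
(1-\lambda_i/2)(\xi_{i+1}-\rho)\leq(1-\lambda_i)(\xi_i-\rho)+\eta_i.
\]
Since $1-\lambda_i\leq(1-\lambda_i/2)^2$, in all cases
\[
(\xi_{i+1}-\rho)^+\leq(1-\lambda_i/2)(\xi_i-\rho)^++2\eta_i.
\]
Iterating this inequality proves the lemma.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $r\in\N$. Suppose that for all closed convex sets $C_0\supseteq\dots\supseteq C_{r+1}$ that meet $B_5$ there is $i\leq r$ with $g_{C_i,C_{i+1}}\leq\eps^2/16$ on $K$. Then $D(K,\eps)\leq r$. In Definition~\ref{def:depth} one may take
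\[
G(m):=L\big(\nu(m)+\lceil2\ln(2bh)\rceil\big)+1,\qquad\text{where }\ \nu(m):=\max\{\alpha(\beta(m)),E(h)+1\}.
\]
\end{proposition}

\begin{proof}
The function $G$ is monotone. By $(Q_2)$ and $\lambda_j\leq1$ we have $G(m)>\nu(m)$ and
\begin{equation}\label{mass}
\sum_{j=\nu(m)}^{G(m)-1}\lambda_j\geq2\ln(2bh).
\end{equation}
Given a monotone $f$, define
\begin{equation}\label{scales}
m_0:=0,\qquad n_i:=G(m_i),\qquad m_{i+1}:=\tilde f(n_i),\qquad C_i:=Z_{\beta(m_i)}.
\end{equation}
The sequences $(m_i)$ and $(n_i)$ are nondecreasing, $n_i=(G\circ\tilde f)^{(i)}(G(0))$, and the sets $C_i$ decrease and contain $s$. Choose $i\leq r$ as in the hypothesis. We show that $n_i$ is a common witness.

Let $u\in K$ and $p:=P_{C_{i+1}}u$. For $j\geq\nu(m_i)$ we have $z_j(u)\in C_i$ by \eqref{enter}, and so
\[
\norm{u-p}^2\leq\dist(u,C_i)^2+\eps^2/16\leq\norm{u-z_j(u)}^2+(\eps/4)^2.
\]
Let $n\in[n_i,m_{i+1}]$ and apply Lemma~\ref{lem:track} with $m=\nu(m_i)$ and $\rho=\eps/4$. By \eqref{mass}, Lemma~\ref{lem:hull} and $(Q_6)$,
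\[
\norm{z_n(u)-p}\leq\frac\eps4+\frac{2b}{2bh}+2\left(\frac1h+\frac1h\right)\leq\frac\eps2.
\]
As $m_{i+1}=n_i+f(n_i)$, the triangle inequality completes the proof.
\end{proof}

\subsection{From chains to operators}\label{sec:lower}

\begin{proposition}\label{prop:lower}
If $K$ has an $\eps$-chain of length $M$ with centre $v\in B_5$, then $D(K,\eps)\geq M$. If $M=\infty$, there are $T\in\mathcal M$ and a monotone $f$ with no common witness for $(K,\eps,f)$. Both statements remain true if $\mathcal M$ is restricted to $1$-Lipschitz gradients of convex functions.
\end{proposition}

\begin{proof}
Let $(C_i)$ and $(u_j)$ be the chain. For nonnegative weights $t=(t_i)$ of sum at most $1$ put
\[
T^t:=\sum_it_i(I-P_{C_i})=\nabla\sum_i\frac{t_i}2\dist(\cdot,C_i)^2.
\]
This operator is monotone, $1$-Lipschitz and vanishes at $v$, so it belongs to $\mathcal M$. We mark its resolvents and iterates with the superscript $t$. Let $t|i$ denote $(t_1,\dots,t_i,0,0,\dots)$. If $t_i>0$, the zeros of $T^{t|i}$ are the minimizers of the corresponding convex function, and these form the set $C_i$.

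We first check that the iterates depend continuously on the weights. If $y=\J^t_{c_n}x$, then $y=\J^{t'}_{c_n}\big(x+c_n(T^{t'}-T^t)y\big)$. Moreover $\norm{y-P_{C_i}y}\leq\norm{y-v}\leq\norm{x-v}$ for all $i$. Hence $\lVert\J^t_{c_n}x-\J^{t'}_{c_n}x\rVert\leq c_n\norm{t-t'}_1\norm{x-v}$. By \eqref{bounded} and induction,
\begin{equation}\label{perturb}
\lVert z_n^t(u)-z_n^{t'}(u)\rVert\leq b\,\norm{t-t'}_1\sum_{l<n}c_l\qquad(u\in B_1).
\end{equation}

Choose $\eta_j>0$ with $\norm{P_{C_{2j-1}}u_j-P_{C_{2j}}u_j}>\eps+4\eta_j$. Starting from $t_1:=1/2$ and $n_0:=0$, choose $n_1,t_2,n_2,t_3,\ldots$ in turn so that $n_i>n_{i-1}$ and, with $j=\lceil i/2\rceil$,
\begin{gather}
\lVert z^{t|i}_{n_i}(u_j)-P_{C_i}u_j\rVert\leq\eta_j,\label{choice1}\\
0<t_{i+1}\leq t_i/2,\qquad2t_{i+1}b\sum_{l<n_i}c_l\leq\eta_j.\label{choice2}
\end{gather}
By Theorem~\ref{thm:YN}, every sufficiently large $n_i$ satisfies \eqref{choice1}. For the resulting weights $t$ we have $\sum_{l>i}t_l\leq2t_{i+1}$. So \eqref{perturb}--\eqref{choice2} give $\lVert z^t_{n_i}(u_j)-P_{C_i}u_j\rVert\leq2\eta_j$, and therefore
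\begin{equation}\label{jump}
\lVert z^t_{n_{2j-1}}(u_j)-z^t_{n_{2j}}(u_j)\rVert>\eps\qquad\text{for every }j.
\end{equation}

Define $f(n):=n_{2j}$, where $j$ is least with $n\leq n_{2j-1}$. If $M$ is finite and $n>n_{2M-1}$, put $f(n):=n_{2M}$. Then $f$ is monotone. In the first case $[n,n+f(n)]$ contains $n_{2j-1}$ and $n_{2j}$, so by \eqref{jump} $n$ is not a common witness for $T^t$. If $M=\infty$ this excludes every $n$.

Let $M$ be finite and let $G$ be any monotone function. In the construction we may also require $n_i\geq G(2n_{i-1})$. Then $G(0)\leq n_1$, and for $j<M$ and $n\leq n_{2j-1}$ we have $G(\tilde f(n))\leq G(2n_{2j})\leq n_{2j+1}$. Hence
\[
(G\circ\tilde f)^{(r)}(G(0))\leq n_{2M-1}\qquad\text{for all }r<M,
\]
while there is no common witness up to $n_{2M-1}$. Thus $D(K,\eps)\geq M$.
\end{proof}

\begin{remark}\label{rem:method}
The proof uses only two properties of the algorithm. Each iterate depends continuously on $t$ in the $\ell^1$ norm. Also, for the $j$-th input the iterations for $T^{t|(2j-1)}$ and $T^{t|2j}$ converge to limits whose distance is at least some number larger than $\eps$ that does not depend on the weights.
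\end{remark}

\subsection{The depth of the algorithm}\label{sec:main}

We recall the standing assumptions: $(Q_1)$--$(Q_6)$ hold, $\dim H\geq2$, $\emptyset\neq K\subseteq B_1$ and $0<\eps\leq1/4$.

\begin{theorem}\label{thm:hilbert}
We have $D(K,\eps)\leq2304\,\eps^{-2}\mathcal N(K,\eps/8)$. If $\dim H=\infty$ or $K$ lies in an affine hyperplane, then also
\[
D(K,\eps)\geq\frac{\mathcal N(K,30\eps)}{16\,\eps^2}.
\]
Common witnesses exist for all $T\in\mathcal M$, $\eps$ and $f$ if and only if $K$ is totally bounded.
\end{theorem}

\begin{proof}
Suppose $\mathcal N(K,\eps/8)$ is finite, and let $F\subseteq K$ be the set of centres of an optimal cover. Lemma~\ref{lem:pigeon}, with $R=1$ and $\eta=\eps/8$, verifies the hypothesis of Proposition~\ref{prop:upper} for $r=\lfloor2304\lvert F\rvert/\eps^2\rfloor$. This gives the upper bound, and with it the existence of common witnesses for totally bounded $K$. The remaining claims follow from parts $(i)$ and $(ii)$ of Lemma~\ref{lem:chains} and Proposition~\ref{prop:lower}.
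\end{proof}

\begin{theorem}\label{thm:Rd}
Let $H=\R^d$ with $d\geq2$, and let $K$ be compact. Then
\[
\capa_\eps(K)\ \lesssim\ \eps^2D(K,\eps)\ \lesssim\ \mathcal H_\eps(K)\ \lesssim\ \capa_\eps(K)\log(1/\eps).
\]
In particular $D(B_1,\eps)\asymp\eps^{-(d+1)}$. The same order holds for every compact $K$ of positive volume, with constants depending also on $K$.
\end{theorem}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:chains}$(iii)$ and Proposition~\ref{prop:lower}. The third is Lemma~\ref{lem:frostman}.

For the second, take a finite cover of $K$ by balls of radii $\rho_j\geq\eps$. If some radius exceeds $1$, replace the cover by $\{B_1\}$, and otherwise discard the balls that miss $K$. This does not increase $\sum_j(\rho_j/\eps)^{d-1}$, and now all balls lie in $B_3$. The boundary of the $j$-th ball contains an $\eps/8$-net of $\lesssim(\rho_j/\eps)^{d-1}$ points. Let $F$ be the union of these nets. Lemma~\ref{lem:pigeon}, with $R=3$ and $\eta=\eps/8$, and Proposition~\ref{prop:upper} give
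\[
D(K,\eps)\leq4096\,\eps^{-2}\lvert F\rvert\lesssim\eps^{-2}\sum_j(\rho_j/\eps)^{d-1}.
\]

Finally, $\mathcal H_\eps(K)\leq\eps^{1-d}$ always. The function $\norm x^{1-d}$ is locally integrable in $\R^d$. So if $K$ has positive volume, the normalized Lebesgue measure on $K$ has $I_\eps(\mu)\lesssim\eps^{d-1}/\operatorname{vol}(K)$, and $\capa_\eps(K)\gtrsim\operatorname{vol}(K)\,\eps^{1-d}$.
\end{proof}

Let $\pi_V$ be the orthogonal projection onto a linear hyperplane $V$ of $\R^d$. A theorem going back to Falconer and Howroyd, in the form \cite[Theorem~1.1 and (2.4)]{Fal}, states that for almost every $V$ the upper and lower box dimensions of $\pi_VK$ are the upper and lower limits of $\log\capa_\eps(K)/\log(1/\eps)$ as $\eps\to0$. Theorem~\ref{thm:Rd} therefore has the following consequence.

\begin{corollary}\label{cor:dim}
Let $H=\R^d$ with $d\geq2$, and let $K$ be compact. For almost every hyperplane $V$,
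\[
\limsup_{\eps\to0}\frac{\log D(K,\eps)}{\log(1/\eps)}=2+\overline{\dim}_{\mathrm B}\,\pi_VK,\qquad
\liminf_{\eps\to0}\frac{\log D(K,\eps)}{\log(1/\eps)}=2+\underline{\dim}_{\mathrm B}\,\pi_VK.
\]
\end{corollary}

The depth is thus not an intrinsic property of $K$. The $d$-dimensional unit ball has exponent $d+1$ in $\R^d$, but by Theorem~\ref{thm:hilbert} it has exponent $d+2$ in any larger space.

\subsection{Two applications}\label{sec:appl}

The counterfunction in Proposition~\ref{prop:lower} was tailored to the operator. For standard parameters an exponential does just as well. Let $\log^*x$ be the number of times $\log_2$ must be applied to $x$ to reach a value at most $1$.

\begin{theorem}\label{thm:tower}
Let $H=\R^d$ with $d\geq2$, and let $\lambda_n=1/(n+3)$, $\gamma_n=1/2$, $c_n=1$ and $e_n=0$. Let $\Phi(K,k)$ be the maximum, over $T\in\mathcal M$, of the least common witness for $K$, $\eps=1/k$ and $f(n)=2^{n+k}$. Then, for all large integers $k$ and all $u\in B_1$,
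\[
\log^*\Phi(\{u\},k)\asymp k^2,\qquad\log^*\Phi(B_1,k)\asymp k^{d+1}.
\]
\end{theorem}

\begin{proof}
We may take $a=2$, $b=6$, $c=1$, $\ell(j)=j$, $L(j)=4\cdot3^j$, $\Gamma=E\equiv0$ and $\mathcal C\equiv1$. Then $\alpha$ is a polynomial, and the function $G$ of Proposition~\ref{prop:upper} is such that $\log G(n)$ is bounded by a polynomial in $n+k$. Each application of $G$ or $\tilde f$ therefore raises $\log^*(n+k)$ by at most an absolute constant. The upper bounds follow, with the values of $r$ found in the proofs of Theorems~\ref{thm:hilbert} and~\ref{thm:Rd}.

For the lower bounds, Lemma~\ref{lem:chains} provides a $(2/k)$-chain of length $M\gtrsim k^2$ for $\{u\}$ and one of length $M\gtrsim k^{d+1}$ for $B_1$. We run the construction of Proposition~\ref{prop:lower} with $\eta_j=1/(4k)$ and explicit choices. We claim that, for an absolute integer $A\geq1$,
\begin{equation}\label{poly}
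\text{\eqref{choice1} holds whenever }n_i\geq(k/t_i)^A.
\end{equation}

To see this, let $T:=T^{t|i}$ and $y:=\J x$. All summands of $T$ are monotone and vanish on $C_i$, so $\langle Ty,y-P_{C_i}y\rangle\geq t_i\dist(y,C_i)^2$. Since $Ty=x-y$, we get $t_i\dist(y,C_i)\leq\norm{x-y}$, and hence
\[
\dist(x,C_i)\leq\frac2{t_i}\norm{\J x-x}.
\]
Put $\rho:=1/(8k)$ and $m:=\alpha(\lceil24/(t_i\rho^2)\rceil)$, and let $z_n$ be the iterates for $T$ and the anchor $u_j$. By Lemma~\ref{lem:ar}, $\dist(z_n,C_i)\leq\rho^2/12$ for $n\geq m$. The point $p:=P_{C_i}u_j$ satisfies $\norm{u_j-p}\leq6$ and $\norm{p-v}\leq6$. So for $n\geq m$,
\[
\norm{u_j-p}^2-\norm{u_j-z_n}^2\leq2\norm{u_j-p}\big(\norm{u_j-p}-\norm{u_j-z_n}\big)\leq12\dist(z_n,C_i)\leq\rho^2.
\]
As $p$ is a zero of $T$, Lemma~\ref{lem:track} gives $\norm{z_n-p}\leq\rho+12\sqrt{(m+3)/(n+3)}$. This is at most $1/(4k)$ once $n\geq(96k)^2(m+3)$, which proves \eqref{poly}.

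Now put
\[
n_1:=(48k^2)^A,\qquad n_{2j}:=n_{2j-1}^{2A},\qquad n_{2j+1}:=2^{\lfloor n_{2j-1}/(2A)\rfloor},\qquad t_{i+1}:=\frac1{48kn_i}.
\]
For large $k$ we have $n_{i+1}\geq n_i^{2A}\geq(48k^2n_i)^A$ for all $i\geq1$. So \eqref{choice1} and \eqref{choice2} hold, and with them \eqref{jump}. Also $n_2\leq2^k$ for large $k$, and $n_{2j+2}\leq2^{n_{2j-1}}$. It follows that for every $n\leq n_{2M-1}$ the interval $[n,n+2^{n+k}]$ contains $n_{2j-1}$ and $n_{2j}$, where $j$ is least with $n\leq n_{2j-1}$. The least common witness therefore exceeds $n_{2M-1}$. Finally $n_{2j+3}\geq2^{n_{2j-1}}$ for large $k$, so $\log^*n_{2M-1}\geq M/2$.
\end{proof}

Our second application isolates the cost of the anchor. Setting $\lambda_n=0$ and $e_n=0$ gives the relaxed proximal point algorithm
\begin{equation}\label{KM}
x_{n+1}=\gamma_nx_n+(1-\gamma_n)\J_{c_n}(x_n),
\end{equation}
which in $\R^d$ converges to a zero of $T$ under $(Q_3)$ and $(Q_4)$ \cite[Theorem~3]{EB}. Define $D_0(\eps)$ as in Definition~\ref{def:depth}, for the iteration \eqref{KM} and with the starting point $x_0\in B_1$ in the role of $u\in K$.

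\begin{theorem}\label{thm:KM}
Let $H=\R^d$ with $d\geq2$, and assume $(Q_3)$--$(Q_5)$. Then $D_0(\eps)\asymp\eps^{-(d+1)/2}$ for $0<\eps\leq1/80$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:ar} and~\ref{lem:hull} use neither $(Q_2)$ nor $\lambda_n>0$. They apply to \eqref{KM} with $b=6$ and $\ell=E\equiv0$. Define $m_i$, $n_i$ and $C_i\subseteq B_{11}$ by \eqref{scales}, now with $G:=\alpha\circ\beta$. Apply Lemma~\ref{lem:pigeon} with $\eta=\sqrt{\eps/8}$ and an $\eta$-net of $\lesssim\eta^{1-d}$ points in the boundary of $B_{12}$. We obtain $r\lesssim\eps^{-(d+1)/2}$, independent of $T$ and $f$, and $i\leq r$ with $g_{C_i,C_{i+1}}\leq\eps/2$ on $B_{12}$.

For any $x_0\in B_1$ put $x:=x_{n_i}\in C_i$ and $p:=P_{C_{i+1}}x$. If $x\neq p$, the point $w:=x+\theta_p(x)\in B_{12}$ has $\dist(w,C_{i+1})=1+\norm{x-p}$ and $\dist(w,C_i)\leq1$. Hence $2\norm{x-p}\leq g_{C_i,C_{i+1}}(w)$. In either case $\norm{x-p}\leq\eps/4$. Since $\norm{x_{n+1}-p}\leq\norm{x_n-p}+\norm{\J_{c_n}p-p}$, Lemma~\ref{lem:hull} gives $\norm{x_n-p}\leq\eps/4+1/h\leq\eps/2$ for $n\in[n_i,m_{i+1}]$. So $n_i$ is a common witness, and $D_0(\eps)\leq r$.

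For the lower bound let $\eps':=\sqrt{5\eps}\leq1/4$. The sphere of radius $2$ about the origin contains $\gtrsim(\eps')^{1-d}$ points with directions at least $12\eps'$ apart. Lemma~\ref{lem:caps} gives an $\eps'$-chain $(C_i),(u_j)$ for these points, with centre $0$ and length $M\gtrsim\eps^{-(d+1)/2}$. Put $y_j:=P_{C_{2j-1}}u_j\in B_1$ and $\Delta_j:=\dist(y_j,C_{2j})\leq1$. By Lemma~\ref{lem:gap}$(i)$ and $\norm{u_j-y_j}\leq2$,
\[
5\eps<g_{C_{2j-1},C_{2j}}(u_j)\leq(\norm{u_j-y_j}+\Delta_j)^2-\norm{u_j-y_j}^2\leq5\Delta_j.
\]
Start \eqref{KM} at $y_j$. For $T^{t|(2j-1)}$ it stays at $y_j$. For $T^{t|2j}$ it converges to a point of $C_{2j}$, at distance at least $\Delta_j>\eps$ from $y_j$. The estimate \eqref{perturb} holds for \eqref{KM} with the same proof. By Remark~\ref{rem:method}, the proof of Proposition~\ref{prop:lower} gives $D_0(\eps)\geq M$.
\end{proof}

\section{Final considerations}\label{sec:final}

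For a given operator, the anchor is the only datum in which uniformity of the witness has a price. The sets $Z_k$, and hence the witness found in Proposition~\ref{prop:upper}, depend on the parameters only through $a,b,c,\ell,L,\Gamma,E$ and $\mathcal C$. The same $n$ therefore serves all starting points in $B_1$ and all parameter and error sequences with these moduli. The moduli affect the function $G$, but not our bounds on the depth.

The lower bounds cannot be avoided by changing the algorithm in any continuous way. By Remark~\ref{rem:method}, those in Theorems~\ref{thm:hilbert} and~\ref{thm:Rd} hold for every method that converges to $P_Su$ and whose iterates depend continuously on the weights of $T^t$.

Nor do they depend on the shape of the bound in Definition~\ref{def:depth}. Suppose a procedure with no access to $T$ evaluates $f$ fewer than $M$ times and then outputs a bound. In the proof of Proposition~\ref{prop:lower}, take $n_{2j-1}$ at least as large as the argument of its $j$-th request. The answer is determined once $n_{2j}$ is chosen. When the procedure stops, take the next time of odd index at least as large as its output. The output then fails to bound a common witness.

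Lastly, the logarithm in Theorem~\ref{thm:Rd} cannot be removed from a statement in terms of capacity. For $K=B_1$ we have $\eps^2D(K,\eps)\asymp\capa_\eps(K)$. For the unit ball $K$ of a hyperplane, Theorem~\ref{thm:hilbert} gives $\eps^2D(K,\eps)\asymp\eps^{1-d}$. On the other hand, for $\rho\leq1$ this $K$ splits into $\lesssim\rho^{1-d}$ pieces of diameter at most $\rho$. Every probability measure $\mu$ on it thus satisfies $(\mu\times\mu)\{\norm{x-y}\leq\rho\}\gtrsim\rho^{d-1}$, and
\[
I_\eps(\mu)=(d-1)\,\eps^{d-1}\int_\eps^\infty(\mu\times\mu)\{\norm{x-y}\leq\rho\}\,\frac{d\rho}{\rho^d}\gtrsim\eps^{d-1}\log(1/\eps).
\]
So here $\eps^2D(K,\eps)\asymp\capa_\eps(K)\log(1/\eps)$. We have not determined the depth up to a constant factor for every compact subset of the unit ball of $\R^d$.

\end{document}
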